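# The Limit Law of Approximate Dynamic Programming for Monotone Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monotone–ADP algorithm of Jiang and Powell updates the value of one state and then clips every value that violates monotonicity. It is known to converge almost surely. We ask what the clipping does to the distribution of the error. For every finite horizon and every finite partial order, we show that with sample-average stepsizes the error, multiplied by $\sqrt n$, converges in law to a system of Brownian motions that collide asymmetrically wherever the optimal value function is flat. The asymmetry is determined by the whole noise distribution, so two noises with the same variance can give different limits. We draw two consequences. First, on a total order, clipping never lowers the asymptotic mean squared error at one state without raising it at another state of the same period. Second, for one-period problems with uniform sampling and a common noise law on $d$ states, the worst-case inflation of the squared uniform error is of order $\log\chi/\log d$, where $\chi$ is the number of chains of the order. On a total order with rare rewards, the largest error approaches the top eigenvalue of a GUE matrix.

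## 1. Introduction

In many sequential decision problems, the optimal value function is known to be monotone before any of its values is computed. Jiang and Powell (2015) use this knowledge through an operator $\Pi_M$. After the estimate at the visited state is updated, larger states with smaller estimates are raised to it, and smaller states with larger estimates are lowered to it. They prove that the resulting algorithm, *Monotone–ADP*, converges almost surely. In experiments with exactly computed expectations, it is much faster than asynchronous value iteration (AVI), which is the same algorithm without $\Pi_M$.

When observations are noisy, $\Pi_M$ spreads noise as well as information. We ask how this changes the asymptotic distribution of the error. Two states with different optimal values eventually stop interacting, so the question concerns comparable states with *equal* values. Such ties arise, for example, when a battery holds more energy than can be sold before the horizon. They are also where batch isotonic regression gains the most: on $d$ tied, totally ordered states with unit variances, it reduces the total squared error from $d$ to about $\log d$.

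Our results are the following.

- **The limit law (Theorem 1).** The rescaled error converges to a Brownian motion, with a drift inherited from the next period, that is obliquely reflected in an order cone. Each reflection direction is computed from an excursion of a random walk built from the noise.
- **A conservation law (Theorem 2).** On total orders, and under a balance condition on general orders, $\Pi_M$ cannot reduce a certain positively weighted sum of the asymptotic mean squared errors. In the last period it leaves this sum exactly unchanged.
- **The price of an order (Theorem 3).** For one period, uniform sampling and a common noise law, the worst case of the largest error is a Brownian last passage time over the order. We determine its size for every finite order, up to universal constants.

Section 2 discusses earlier work. Sections 3–5 give the model, the algorithm and the assumptions. Section 6 proves the limit law, with the proofs of the lemmas in Appendix A. Section 7 contains the consequences and some exact examples, and Section 8 concludes.

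## 2. Literature Review

The clipping step was introduced by Papadaki and Powell (2002). Its almost sure convergence was proved by Papadaki and Powell (2003) for estimation and by Jiang and Powell (2015) for dynamic programming. Kunnumkal and Topaloglu (2010) prove convergence of a related method based on max-norm projections. We know of no limit distribution for $\Pi_M$. For $Q$-learning without projections, see Devraj and Meyn (2017) on asymptotic covariance and Wainwright (2019) on finite-sample bounds.

Buche and Kushner (2002) obtain reflected diffusions as limits of constrained stochastic approximation. There the reflection directions come with the projection. For $\Pi_M$, the direction of a correction depends on which state was visited, and the effective direction has to be found by averaging. In batch estimation, Anevski and Pastukhov (2017) give the limit law of isotonic regression on a preordered set. Jankowski and Wellner (2009) show that for a flat distribution, sorting the empirical estimator is much less accurate than the monotone maximum likelihood estimator. Theorem 2 shows that $\Pi_M$ resembles sorting in this respect.

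The closest probabilistic work is Karatzas, Pal and Shkolnikov (2016). They construct Brownian particles on a line with asymmetric collisions, using the reflection map of Harrison and Reiman (1981), and obtain them as limits of nearest-neighbor lattice systems. On a flat total order, our last-period limit is their process. We need to handle arbitrary bounded jumps, simultaneous pushes of many states, and order cones that are not simplicial. Dai and Williams (1995) study uniqueness in law in such polyhedra; we give a direct pathwise argument. Our treatment of multiple collisions adapts an idea of Reiman and Williams (1988), who combine harmonic test functions with backward induction over faces.

The weights in Theorem 2 appear, for a line, in Karatzas et al. (2016, Section 2.1). For a line with constant asymmetry, part (b) of that theorem is the one-particle case of the duality of Sasamoto and Spohn (2015). Brownian last passage percolation goes back to Glynn and Whitt (1991). Its identification with the GUE is due to Baryshnikov (2001) and Gravner, Tracy and Widom (2001).

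## 3. Mathematical Formulation

Let $(\mathcal S,\preceq)$ be a partially ordered set with $d\ge2$ elements, and let $T$ be the horizon. A vector $V\in\mathbb R^{\mathcal S}$ is *monotone* if $r\preceq s$ implies $V(r)\le V(s)$. Throughout, $\|\cdot\|$ is the maximum norm.

We write Bellman's equation as
$$V_t^*=H_t(V^*_{t+1}),\qquad H_t(V)(s)=\mathbf E\,\Phi_t(s,V,W_{t+1}),\qquad t<T,$$
where $V_T^*$ is given and $W_{t+1}$ is the random input of the simulator. This covers the state–action and post-decision formulations of Jiang and Powell. In both, $\Phi_t$ is a supremum over actions of a contribution plus an entry of $V$.

A *cover* $e=rs$ is a pair $r\prec s$ with no state strictly between them. It is *tied* in period $t$ if $V_t^*(r)=V_t^*(s)$, and $\mathcal E_t$ denotes the set of tied covers. Two distinct covers are *adjacent* if they share an endpoint.

## 4. Algorithm

Start from deterministic monotone tables $\bar V_t^0$, and keep $\bar V_T^n=V_T^*$ for all $n$. In iteration $n$, for $t=0,\dots,T-1$, do the following.

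1. Choose a state $S=S_t^n$. Draw a copy $W^n_{t+1}$ of $W_{t+1}$, independent of everything generated so far.
2. Let $\tilde V_t^n$ agree with $\bar V_t^{n-1}$ except at $S$, where
$$\tilde V_t^n(S)=(1-\alpha_t^n(S))\,\bar V_t^{n-1}(S)+\alpha_t^n(S)\,\Phi_t(S,\bar V_{t+1}^{n-1},W^n_{t+1}).$$
3. Apply $\Pi_M$:
$$\bar V_t^n(s)=\begin{cases}\max\{\tilde V_t^n(s),\tilde V_t^n(S)\}&s\succ S,\\ \min\{\tilde V_t^n(s),\tilde V_t^n(S)\}&s\prec S,\\ \tilde V_t^n(s)&\text{otherwise.}\end{cases}$$

The tables remain monotone. We call a change made in Step 3 a *push*, and write $\mathcal F^n$ for the history after $n$ iterations.

Omitting Step 3 in a period amounts to using the trivial order in that period. The proof of Theorem 1 allows the order to depend on the period, so it also covers these variants, including AVI.

## 5. Assumptions

**Assumption 5.1.** Each $V_t^*$ is monotone.

**Assumption 5.2.** The map $V\mapsto\Phi_t(s,V,w)$ is convex and $1$-Lipschitz, and $\Phi_t(s,0,w)$ is uniformly bounded.

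This holds in both formulations above when contributions are bounded. By backward induction on $t$, all tables are then uniformly bounded. Also, $H_t$ has a directional derivative $H_t'$ at $V_{t+1}^*$, which is Lipschitz and positively homogeneous, with
$$H_t(V_{t+1}^*+y)=V_t^*+H_t'(y)+o(\|y\|).\tag{5.1}$$
Optimal actions need not be unique, so $H'_t$ may be nonlinear.

**Assumption 5.3.** The stepsizes $\alpha_t^n(s)\in[0,1]$ are $\mathcal F^{n-1}$-measurable. There are constants $p_t(s)>0$ such that, almost surely,
$$p_t^n(s):=\mathbf P(S_t^n=s\mid\mathcal F^{n-1})\to p_t(s),\qquad n\,\alpha_t^n(s)\to1/p_t(s).$$

Sampling may therefore be adaptive, provided that it stabilizes. For the sample-average stepsize, the reciprocal of the number of visits, the second limit follows from the first by the martingale strong law.

**Assumption 5.4.** For all $t<T$ and $s$, the centered variable
$$\zeta_{t,s}=\frac{\Phi_t(s,V^*_{t+1},W_{t+1})-V_t^*(s)}{p_t(s)}$$
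is nondegenerate. We put $\sigma_{t,s}^2=p_t(s)\,\mathbf E\zeta_{t,s}^2>0$.

## 6. The Limit Law of Monotone–ADP

We drop the index $t$ when the period is fixed. The first definition records how two tied states share their pushes.

**Definition 6.1.** For a tied cover $e=rs$, let $\mathsf K$ be the following Markov kernel on $[0,\infty)$. From $g$, move to $(g-\zeta_r)^+$ with probability $p(r)$, move to $(g+\zeta_s)^+$ with probability $p(s)$, and otherwise stay. Let $\nu$ be the expected occupation measure of this chain, started at $0$, before its first return to $0$. Put
$$a(g)=p(r)\,\mathbf E(\zeta_r-g)^+,\qquad b(g)=p(s)\,\mathbf E(-\zeta_s-g)^+,\qquad \theta_e=\frac{\nu(b)}{\nu(a)}.$$
We call $\theta_e$ the *push ratio*.

The chain reaches $0$ almost surely from every point, because until then it is a centered, nondegenerate random walk. The numbers $\nu(a)$ and $\nu(b)$ are the expected upward push on $s$ and downward push on $r$ in one excursion. They are positive because $\nu(\{0\})=1$. They are finite because only the last step of an excursion can push. If $r$ and $s$ have the same sampling probability and the same symmetric noise, then $a=b$ and $\theta_e=1$.

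**Definition 6.2.** Let $z:[0,\infty)\to\mathbb R^{\mathcal S}$ be continuous with $z(0)=0$. A path $X$ is a *reflection* of $z$ if there are continuous nondecreasing functions $L_e$, $e\in\mathcal E$, starting at $0$, such that:

- **(R1)** $X_s=z_s+\sum_{r:\,rs\in\mathcal E}L_{rs}-\sum_{s':\,ss'\in\mathcal E}\theta_{ss'}L_{ss'}$ for every $s$.
- **(R2)** The gap $X_s-X_r$ is nonnegative for every $rs\in\mathcal E$.
- **(R3)** At $dL_e$-almost every time, the gap of $e$ is zero and the gaps of all adjacent tied covers are positive.

**Theorem 1 (Limit law).** *Suppose Assumptions 5.1–5.4 hold, and let $B_{t,s}$ be independent standard Brownian motions. There are almost surely unique processes $X_t$, with $X_T=0$, such that for $t<T$ the process $X_t$ is a reflection of*
$$z_{t,s}(u)=\sigma_{t,s}B_{t,s}(u)+\int_0^uH_t'\big(X_{t+1}(v)\big)(s)\,\frac{dv}{v}.\tag{6.1}$$
*They are adapted to $B$, and*
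$$\Big(\sqrt n\,(\bar V_t^n-V_t^*)\Big)_{t<T}\ \Longrightarrow\ \big(X_t(1)\big)_{t<T}.$$

In particular, if there are no tied covers, Monotone–ADP and AVI have the same limit law.

We begin with a reduction. By Egorov's theorem, outside an event of arbitrarily small probability, the errors in Assumption 5.3 are at most $\epsilon_n$ for a deterministic sequence $\epsilon_n\downarrow0$. A failure of this bound is known one iteration ahead. At the first failure, switch permanently to independent sampling from $p_t$ with stepsizes $\min\{1,1/(np_t(s))\}$. After finitely many $\epsilon_n$ are enlarged, the modified algorithm always obeys the bound. It suffices to prove the theorem for this algorithm.

In this section and in Appendix A, constants $c,C$ may depend on the instance. Fix $t$ and define
$$\Delta^n=\bar V^n-V^*,\qquad Y^n=n\Delta^n,\qquad I^n=n(\tilde V^n-\bar V^{n-1}),\qquad J^n=n(\bar V^n-\tilde V^n).$$
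Thus $J^n$ is the vector of rescaled pushes. With $\xi^n=I^n-\mathbf E[I^n\mid\mathcal F^{n-1}]$, we have $Y^0=0$ and
$$Y^n=Y^{n-1}+\xi^n+h^n+J^n.\tag{6.2}$$
Here, with $\lambda^n(s)=np^n(s)\alpha^n(s)$, which tends to $1$ uniformly,
$$h^n(s)=(1-\lambda^n(s))\,\Delta_t^{n-1}(s)+\lambda^n(s)\big(H_t(\bar V_{t+1}^{n-1})-V_t^*\big)(s).\tag{6.3}$$

Let $\delta_n=\epsilon_{n+1}+1/(n+1)+\max_t\|\Delta_t^n\|$, and let $\zeta_s^n$ be $\zeta_s$ evaluated at $W^n_{t+1}$. Then
$$I^n(s)=\mathbf 1_{\{S^n=s\}}\big(\zeta_s^n+O(\delta_{n-1})\big).\tag{6.4}$$
Since each input is drawn afresh,
$$\mathbf E[\xi_t^n(s)\,\xi_{t'}^n(s')\mid\mathcal F^{n-1}]=\sigma_{t,s}^2\mathbf 1_{\{(t,s)=(t',s')\}}+O(\delta_{n-1}).\tag{6.5}$$

Let $K_0\ge1$ bound all $\|I^n\|$ and $|\zeta_s|$. It also bounds $\|J^n\|$, and $Y$ has bounded increments. For a cover $e=rs$, define the rescaled gap $g_e^n=n(\bar V^n(s)-\bar V^n(r))\ge0$. If $e$ is tied, then $g_e^n=Y^n(s)-Y^n(r)$. Monotonicity of the table gives the following fact.

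**(P)** *A state pushed in iteration $k+1$ is joined to the visited state by a monotone path of covers $e$, each with $g_e^k\le K_0$.*

We now state five lemmas, all proved in Appendix A. The first two give uniqueness and the scale of the error.

**Lemma 6.1.** *A path has at most one reflection on any interval $[0,u]$.*

**Lemma 6.2.** *For all $n$ and $s$,*
$$Y^n(s)\le\max_{\gamma_1\preceq\dots\preceq\gamma_n\preceq s}\ \sum_{k\le n}(\xi^k+h^k)(\gamma_k).\tag{6.6}$$
*The corresponding lower bound holds with a minimum and the reversed order. Moreover, $\mathbf E\|Y^n\|^4=O(n^2)$.*

It follows that $\mathbf E\|h^n\|^4=O(n^{-2})$ and that $\sum_n\mathbf P(\delta_n>x)<\infty$ for every $x>0$. Hence, for any random variables $\phi_k\in[0,1]$,
$$\sum_{k<n}\mathbf E[\delta_k\phi_k]\le x\sum_{k<n}\mathbf E\phi_k+C_x.\tag{6.7}$$

The next two lemmas show that there are $O(\sqrt n)$ collisions, and that almost all of them involve only two states.

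**Lemma 6.3.** *If $e$ is an untied cover, then $\sum_k\mathbf P(g_e^k\le K)<\infty$ for every $K$. If $e$ is tied, then*
$$\sum_{k<n}\mathbf E\exp(-g_e^k/R)\le CR\sqrt n\qquad\text{for all }R\ge1.$$
*Moreover, $\sum_{k\le n}\mathbf P(J^k\ne0)=O(\sqrt n)$.*

**Lemma 6.4.** *If $e,e'$ are adjacent tied covers, $K$ is fixed and $\varrho_n=o(\sqrt n)$, then*
$$\sum_{k<n}\mathbf P\big(g_e^k\le K,\ g_{e'}^k\le\varrho_n\big)=o(\sqrt n).$$

The last lemma identifies the reflection directions. For a tied cover $e=rs$, let
$$U_e^n=\sum_{k\le n}J^k(s)\mathbf 1_{\{S^k=r\}},\qquad D_e^n=-\sum_{k\le n}J^k(r)\mathbf 1_{\{S^k=s\}}.$$

**Lemma 6.5.** *$(D_e^n-\theta_eU_e^n)/\sqrt n\to0$ in probability.*

*Proof of Theorem 1.* For each period, put
$$X^n(u)=n^{-1/2}Y^{\lfloor nu\rfloor},\qquad z^n(u)=n^{-1/2}\sum_{k\le nu}(\xi^k+h^k).$$

*Step 1: tightness.* By (6.5) and the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), the martingale parts of the $z_t^n$ converge jointly to $(\sigma_{t,s}B_{t,s})$. The $L^4$ norm of $\sum_{m<k\le m'}\|h^k\|$ is at most $C\sqrt{m'-m}$. By Kolmogorov's criterion, $z^n$ is therefore tight with continuous limits.

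By Lemma 6.3 and (P), there is an almost surely finite $k_0$ after which all pushes are between states of equal optimal value. For $k_0\le m<m'$, iterate inequality (A.1) of the appendix over such states only. Since $Y^m$ is monotone on them, and a monotone sequence of states has at most $d$ constant stretches,
$$Y^{m'}(s)-Y^m(s)\le d\max_{m\le i\le j\le m'}\Big\|\sum_{i<k\le j}(\xi^k+h^k)\Big\|.$$
The same bound holds for $Y^m(s)-Y^{m'}(s)$. The first $k_0$ iterations contribute $O(k_0/\sqrt n)$ to $X^n$. Hence $X^n$ is also tight with continuous limits.

By Lemma 6.3, the random measures with distribution functions $n^{-1/2}U_e^{\lfloor nu\rfloor}$ and $n^{-1/2}D_e^{\lfloor nu\rfloor}$ are tight in the vague topology on $[0,\infty)$. Pass to a subsequence along which all these objects converge jointly. Write $X$, $z$ and $L_e$ for the limits of $X^n$, $z^n$ and the rescaled $U_e$, with $L_e$ right-continuous. By Lemma 6.5, the rescaled $D_e$ has limit $\theta_eL_e$.

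*Step 2: the drift.* By (5.1) and (6.3),
$$\sqrt n\,h_t^{\lfloor nv\rfloor+1}-H_t'(X^n_{t+1}(v))/v\to0$$
in probability, uniformly on compact subsets of $(0,\infty)$. Times $v\le x$ contribute $O(\sqrt x)$ in $L^1$ to the integrated drift, both before and after the limit, by Lemma 6.2 and Fatou's lemma. Thus (6.1) holds.

*Step 3: the reflection.* By (P), a push not counted in any $U_e$ or $D_e$ requires either an untied cover or two adjacent tied covers with gaps at most $K_0$. By Lemmas 6.3 and 6.4, the expected total of these pushes is $o(\sqrt n)$. So (6.2) gives (R1) at almost every time, and then at every time by right-continuity. Condition (R2) passes to the limit.

Suppose that every $L_{r'r}$ entering a state $r$ is continuous and vanishes at $0$. By (R1), the same is true of $\sum_s\theta_{rs}L_{rs}$, and hence of each nondecreasing summand. Induction upward through the order shows that every $L_e$ is continuous and starts at $0$.

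The gap of $e$ is zero immediately after each increase of $U_e$. Since $X^n$ converges locally uniformly, $dL_e$ is carried by the times at which the limiting gap is zero.

Let $e'$ be an adjacent tied cover, with limiting gap $g_{e'}(\cdot)$. For $x>0$,
$$\mathbf E\int_0^u\Big(1-\frac{g_{e'}}x\Big)^+dL_e\le\limsup_n\frac{K_0}{\sqrt n}\sum_{k<nu}\mathbf P\big(g_e^k\le K_0,\ g_{e'}^k\le2x\sqrt n\big).$$
The right side tends to $0$ as $x\downarrow0$, since otherwise a diagonal sequence would contradict Lemma 6.4. This proves (R3).

*Step 4: identification.* Every subsequential limit solves the stated system. Fix $u$, and couple any two solutions on $[0,u]$ so that they share $B|_{[0,u]}$ and are conditionally independent given it. They coincide, by Lemma 6.1 and backward induction on $t$. Hence $X|_{[0,u]}$ is a measurable function of $B|_{[0,u]}$, and this function is the same for every subsequence. The whole sequence therefore converges. Finally, $X_t^n(1)=\sqrt n\,\Delta_t^n$. ∎

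## 7. Consequences

We use Theorem 1 to answer two questions. Can $\Pi_M$ improve the asymptotic accuracy of all the states of a period? By how much can it worsen the uniform error?

### 7.1. A conservation law

Call period $t$ *balanced* if there is a positive probability vector $\pi$ with
$$\pi_s=\theta_{rs}\,\pi_r\qquad\text{for every }rs\in\mathcal E_t.$$
This holds whenever the tied covers form a forest. In particular it holds on every total order, for arbitrary noise laws and sampling probabilities. It also holds on a grid with the componentwise order when all push ratios equal one number $\theta$: take $\pi_s$ proportional to $\theta^{s_1+\dots+s_k}$.

By Theorem 1, $z_t(1)$ is the limiting error in period $t$ when $\Pi_M$ is omitted in that period only. For $t=T-1$ it is the Gaussian limit of AVI.

**Theorem 2 (Conservation).** *Let period $t$ be balanced. If $t<T-1$, suppose also that $H_t$ preserves monotonicity, as in Assumption 5.1 of Jiang and Powell (2015).*

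*(a) We have*
$$\sum_s\pi_s\,\mathbf EX_{t,s}(1)^2\ \ge\ \sum_s\pi_s\,\mathbf Ez_{t,s}(1)^2,$$
*with equality if $t=T-1$.*

*(b) If $t=T-1$ and $\sigma_{t,s}=\sigma$ for all $s$, then*
$$\sum_s\pi_s\,\mathrm{Law}\big(X_{t,s}(1)\big)=N(0,\sigma^2).$$

By (a), a gain in mean squared error at one state forces a loss at another. In case (b), the $\pi$-weighted risk equals that of AVI for every loss function.

*Proof.* For $f\in C^2$, conditions (R1) and (R3) and balance give
$$\sum_s\pi_sf'(X_s)\,d(X_s-z_s)=\sum_{rs\in\mathcal E}\pi_s\big(f'(X_s)-f'(X_r)\big)\,dL_{rs}=0.\tag{7.1}$$
Let $\eta(v)=H_t'(X_{t+1}(v))/v$. Apply Itô's formula to $\sum_s\pi_sX_s^2$ and to $\sum_s\pi_sz_s^2$. The stochastic integrals are martingales by Lemma 6.2 and Fatou's lemma. Subtracting the two formulas gives
$$\begin{aligned}\sum_s\pi_s\mathbf E\big[X_s(1)^2-z_s(1)^2\big]&=2\,\mathbf E\int_0^1\sum_s\pi_s(X_s-z_s)\,\eta_s\,dv\\&=2\,\mathbf E\int_0^1\sum_{rs\in\mathcal E}\pi_sL_{rs}\,(\eta_s-\eta_r)\,dv.\end{aligned}$$
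If $t=T-1$, then $\eta=0$. Otherwise, by (R2), the vector $V_{t+1}^*+xX_{t+1}(v)$ is monotone for small $x>0$, and so is its image under $H_t$. Differentiating at $x=0$ gives $\eta_r\le\eta_s$ on tied covers. This proves (a).

For (b), use (7.1) with $f(x)=\exp(i\lambda x)$. The function $\varphi(u)=\sum_s\pi_s\mathbf Ef(X_s(u))$ satisfies $\varphi'=-\frac12\lambda^2\sigma^2\varphi$ and $\varphi(0)=1$. ∎

### 7.2. The price of a partial order

In this subsection $T=1$, sampling is uniform, and all states have the same noise law. Thus $\sigma_s=\sigma$ and $\theta_e=\theta$ are constant. Define the *price* of the order by
$$\mathcal P(\mathcal S)=\sup\frac{\mathbf E\|X(1)\|^2}{\mathbf E\|\sigma B(1)\|^2},$$
where the supremum is over monotone $V_0^*$ and bounded nondegenerate noise laws. The denominator is the corresponding error of AVI.

Let $\chi$ be the number of nonempty chains (totally ordered subsets) of $\mathcal S$, and define the last passage time
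$$G=\max_{s_1\prec\dots\prec s_k}\ \ \max_{0=u_0\le\dots\le u_k=1}\ \sum_{i=1}^k\big(B_{s_i}(u_i)-B_{s_i}(u_{i-1})\big).$$
For a fixed chain of $k$ states, the inner maximum has the law of the largest eigenvalue of a $k\times k$ GUE matrix with entries of unit variance (Baryshnikov, 2001; Gravner et al., 2001). The mean of this eigenvalue is asymptotic to $2\sqrt k$.

**Theorem 3 (Price).** *The following hold for every finite partial order with $d\ge2$.*

*(a) Always $\max_sX_s(1)\le\sigma G$. If every observation is Bernoulli$(q)$, then*
$$\mathbf E\,\big|\,G-\sigma^{-1}\max_sX_s(1)\big|\to0\qquad\text{as }q\downarrow0.$$
*On a total order, this limit is distributed as the largest eigenvalue of a $d\times d$ GUE matrix.*

*(b) There are universal constants $c,C>0$ such that*
$$c\,\frac{\log\chi}{\log d}\le\mathcal P(\mathcal S)\le C\,\frac{\log\chi}{\log d}.$$

The price is thus of order $d/\log d$ for a total order, but only of order $\log(2k)$ for the cube $\{0,1\}^k$.

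*Proof.* Rescale $X$ so that $\sigma=1$.

*(a)* The upper bound is the limit of (6.6). In the Bernoulli instance every cover is tied. Summing (R1) along a maximizing path for $G$, and using (R2) at each change of state, gives
$$\max_sX_s(1)\ge G-\theta\sum_eL_e(1).$$
Summing (R1) over all states gives $(1-\theta)\sum_eL_e(1)=\sum_s(X_s(1)-B_s(1))$. So for $\theta<1$,
$$\mathbf E\big|G-\max_sX_s(1)\big|\le\frac{\theta d}{1-\theta}\,\mathbf EG.$$

It remains to show that $\theta\to0$. The push ratio is unchanged by rescaling the jumps or deleting idle steps. We may therefore take $p(r)=p(s)=\frac12$ and $\zeta\in\{1-q,-q\}$. Then $\nu(b)\le q$, while $a\ge q/8$ on $[0,\frac12]$ when $q\le\frac14$. Hence $\theta\le8/\nu([0,\frac12])$.

For fixed $m$, with probability tending to $1$, the first $m$ jumps are those of a simple random walk with step $q$. Let $\tau$ be the first positive time at which that walk, started at $0$, is nonpositive. Then $\liminf_{q\downarrow0}\nu([0,\frac12])\ge\mathbf E\min\{\tau,m\}$. Since $\mathbf E\tau=\infty$, it follows that $\theta\to0$.

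*(b) Upper bound.* The denominator $\mathbf E\|B(1)\|^2$ is of order $\log d$. A chain of $k$ states has $2^k-1\le\chi$, so its last passage time has mean at most $C\sqrt{\log\chi}$. This time is the supremum of a Gaussian process with unit variances. Gaussian concentration and a union bound give
$$\mathbf P\big(G>C\sqrt{\log\chi}+x\big)\le\chi\exp(-x^2/2).$$
The reversed order has the same chains and bounds $-\min_sX_s(1)$ in the same way. Thus $\mathbf E\|X(1)\|^2\le C\log\chi$.

*Lower bound.* By (a), it suffices to prove $\mathbf EG\ge c\sqrt{\log\chi}$. Adjoin a least element $\bot$, and let $\chi(s)$ count the chains with least element $s$. Then
$$\chi(s)=1+\sum_{s'\succ s}\chi(s'),\qquad\chi(\bot)=1+\chi.$$
Suppose that at least two states lie above $s$. List all states above $s$ as $s_1,s_2,\dots$ in decreasing order of $\chi(\cdot)$. Since $\chi(s_1)\le1+\sum_{k\ge2}\chi(s_k)$, we have $\chi(s)\le4\sum_{k\ge2}\chi(s_k)$. Since $\sum_{k\ge2}k^{-2}<1$, some $k=k(s)\ge2$ satisfies
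$$\chi(s_k)\ge\frac{\chi(s)}{4k^2}\ge\frac{\chi(s)}{k^4}.$$

Build a path from $\bot$ in rounds. From the current state $s$, spend the next $\log k(s)$ units of time at whichever of $s_1,\dots,s_{k(s)}$ has the largest Brownian increment over that interval. Given the past, the expected gain in this round is at least $c\log k(s)$.

When a round ends at time $u$, the current state satisfies $\chi(s)\ge(1+\chi)\exp(-4u)$. For $u<\frac18\log\chi$ this exceeds $2$, so at least two states lie above $s$ and the construction continues.

Stop after the first round that ends at or beyond time $\frac18\log\chi$. Since $k(s)\le d\le\chi$, this happens by time $2\log\chi$. Stay at the last state until time $2\log\chi$, which adds a term of mean zero. By Brownian scaling, $\sqrt{2\log\chi}\,\mathbf EG\ge\frac c8\log\chi$. ∎

### 7.3. Exact examples

Take $T=1$ and two tied states $r\prec s$. Put $\omega=\theta/(1+\theta)$ and $M=\max_{u\le1}(\sigma_rB_r-\sigma_sB_s)(u)$. The one-dimensional reflection formula gives
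$$X_r(1)=\sigma_rB_r(1)-\omega M,\qquad X_s(1)=\sigma_sB_s(1)+(1-\omega)M.$$
Since $\mathbf EM^2=\sigma_r^2+\sigma_s^2$ and $\mathbf E[M\sigma_rB_r(1)]=\sigma_r^2/2$,
$$\mathbf EX_r(1)^2=(1-\omega)\sigma_r^2+\omega^2(\sigma_r^2+\sigma_s^2).\tag{7.2}$$

**The variance does not determine the limit.** Take uniform sampling and Bernoulli$(\frac13)$ observations. In lattice units, the gap jumps by $\pm1$ with probability $\frac13$ each and by $\pm2$ with probability $\frac16$ each, truncated at $0$. Substitution shows that $\nu(j)\propto1-(\sqrt3-2)^{j+1}$ is invariant, so $\nu(0)=1$ and $\nu(1)=\sqrt3-1$. Hence $\nu(a)=(1+\sqrt3)/6$ and $\nu(b)=\frac13$, and
$$\theta=\sqrt3-1.$$
The sum of the two limiting errors has positive mean. For symmetric noise with the same variance, $\theta=1$ and this mean is zero.

**A rarely visited state contaminates its neighbor.** Let both states have noise $\pm1$ with equal probabilities, and let $p(s)=\varepsilon$ and $p(r)=1-\varepsilon$, with $\varepsilon\le\frac12$. Then $\nu(a)\le2$ and $b\ge\frac14$ on $[0,1/(2\varepsilon)]$. The random walk argument in Theorem 3(a) gives $\theta\to\infty$ as $\varepsilon\downarrow0$. By (7.2), $\mathbf EX_r(1)^2\sim1/\varepsilon$, whereas AVI achieves $1/(1-\varepsilon)$. The state that receives nearly all the observations inherits the full error of the other.

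## 8. Conclusion

We found the asymptotic distribution of Monotone–ADP for arbitrary finite horizons and partial orders. Without ties, it is that of AVI. With ties, $\Pi_M$ acts as an oblique reflection whose direction is set by the noise. In balanced problems this cannot improve all the states of a period, and in the worst one-period case it replaces the logarithm of the number of states by the logarithm of the number of chains.

These results concern noisy observations and asymptotically sample-average stepsizes. They do not conflict with the early speedups that Jiang and Powell observe with exact expectations. We have not determined whether an unbalanced problem can gain at every state.

## Appendix A. Proofs

### Proof of Lemma 6.1

Let $(X,L)$ and $(X',L')$ be two reflections of the same path. Put $Z=X-X'$ and $m=\max_sZ_s$. Reparametrize time by $u+\sum_e(L_e+L_e')(u)$, so that $L$, $L'$, $Z$ and $m$ are Lipschitz.

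At almost every time, all these functions are differentiable and $\dot m=\dot Z_s$ for every maximizer $s$. Also, the conclusion of (R3) holds for $X$ whenever $\dot L_e>0$, and for $X'$ whenever $\dot L'_e>0$. At such a time,
$$\dot Z_s=\sum_{rs\in\mathcal E}(\dot L_{rs}-\dot L'_{rs})+\sum_{ss'\in\mathcal E}\theta_{ss'}(\dot L'_{ss'}-\dot L_{ss'}).$$

Call $e=rs$ *active* if $s$ is a maximizer and $\dot L_e>0$, or if $r$ is a maximizer and $\dot L_e'>0$. In the first case, $X_r=X_s$ and $X_r'\le X_s'$, so $Z_r\ge Z_s$. Thus both endpoints are maximizers, and the gap of $e$ vanishes in both solutions. The second case gives the same conclusion. By (R3), no two active covers are adjacent.

Inactive covers contribute nonpositive terms to the derivative at a maximizer. So if $\dot m>0$, there is an active cover $e=rs$, and
$$0<\dot Z_s\le\dot L_e-\dot L_e',\qquad0<\dot Z_r\le\theta_e(\dot L_e'-\dot L_e).$$
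This is impossible. Hence $m\le m(0)=0$, that is, $X\le X'$. By symmetry, $X=X'$. ∎

### Proof of Lemma 6.2

If $s$ is pushed up from $r\prec s$, then $\bar V^n(s)-V^*(s)\le\tilde V^n(r)-V^*(r)$, because $V^*$ is monotone. Otherwise $\bar V^n(s)\le\tilde V^n(s)$. Therefore
$$Y^n(s)\le\max_{r\preceq s}\,(Y^{n-1}+\xi^n+h^n)(r).\tag{A.1}$$
Iterating gives (6.6), and the lower bound is symmetric. Consequently,
$$\|Y^n\|\le2d\max_{j\le n}\Big\|\sum_{k\le j}\xi^k\Big\|+\sum_{k\le n}\|h^k\|.$$
By Burkholder's inequality, the first term has $L^4$ norm $O(\sqrt n)$.

We induct backward on $t$, starting from $Y_T^n=0$. Let $y_n$ be the $L^4$ norm of $\|Y_t^n\|$. Since $|1-\lambda^n|\le\frac14$ for large $n$, equation (6.3) and the bound for period $t+1$ give
$$y_n\le C\sqrt n+\frac14\sum_{1\le k<n}\frac{y_k}k.$$
Induction on $n$ yields $y_n\le2C\sqrt n$. ∎

### Two counting inequalities

For a nonempty set $A\subseteq\mathcal S$, let $\rho^k=\max_AY^k-\min_AY^k$. For $\varrho\in[0,\infty]$, define
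$$N_n(e,K,\varrho)=\sum_{k<n}\mathbf P(g_e^k\le K,\ \rho^k\le\varrho).$$
By (P),
$$\sum_{k\le n}\mathbf E\big[J^k(r)^+;\ \rho^{k-1}\le\varrho\big]\le K_0\sum_{\text{covers }r'r}N_n(r'r,K_0,\varrho).\tag{A.2}$$
The same holds for the negative part $J^k(r)^-$, with the covers above $r$.

Conversely, for a tied cover $e=rs$ and fixed $K$,
$$N_n(e,K,\varrho)\le C+C\sum_{k\le n}\mathbf E\big[J^k(r)^-;\ \rho^{k-1}\le\varrho+C\big],\tag{A.3}$$
where $C$ does not depend on $n$ or $\varrho$.

To prove (A.3), choose $\kappa>0$ with $\mathbf P(\zeta_s\le-2\kappa)>0$, and let $j=\lceil(K+1)/\kappa\rceil$. Suppose that $g_e^k\le K$ and $\delta_k\le x$, where $x$ is small. Then $\delta$ remains $O(x)$ for $j$ more iterations. With conditional probability bounded below, all these iterations visit $s$ and have $\zeta_s^i\le-2\kappa$. By (6.4), in each of them
$$g_e^i-g_e^{i-1}\le-\kappa+J^i(r)^-.$$
Since gaps are nonnegative, the downward pushes on $r$ total at least $1$. Meanwhile $\rho$ changes by a bounded amount.

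Now sum over $k\le n-j$. Each iteration is counted at most $j$ times, and $\sum_k\mathbf P(\delta_k>x)<\infty$. This proves (A.3).

### Proof of Lemma 6.3

If $e$ is untied and $k$ is large, then $g_e^k\le K$ forces $\|\Delta^k\|\ge c$. These probabilities are summable by Lemma 6.2.

By (6.2) and Lemma 6.2, $\sum_{k\le n}\mathbf EJ^k(r)=O(\sqrt n)$ for every $r$. Suppose that $N_n(r'r,K_0,\infty)=O(\sqrt n)$ for all covers below $r$. By (A.2), the expected upward push on $r$ is $O(\sqrt n)$, and hence so is the expected downward push. By (A.3), $N_n(rs,K_0,\infty)=O(\sqrt n)$ for the tied covers above $r$. Induction upward through the order and (P) now give $\sum_{k\le n}\mathbf P(J^k\ne0)=O(\sqrt n)$.

Let $e=rs$ be tied, and put $\phi(g)=R\exp(-g/R)$ and $x_k=g_e^k-g_e^{k-1}$. Since $x_k$ is bounded and $R\ge1$,
$$\phi(g_e^k)-\phi(g_e^{k-1})\ge\phi'(g_e^{k-1})\,x_k+\frac cR\exp(-g_e^{k-1}/R)\,x_k^2.$$
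The left sides sum to a nonpositive number, because $g_e^0=0$. Since $|\phi'|\le1$, the expected first-order terms sum to $O(\sqrt n)$, uniformly in $R$. By (6.5),
$$\mathbf E[x_k^2\mid\mathcal F^{k-1}]\ge\sigma_r^2+\sigma_s^2-C\delta_{k-1}-C\,\mathbf P(J^k\ne0\mid\mathcal F^{k-1}).$$
Applying (6.7) with a small $x$ gives the stated bound. ∎

### Proof of Lemma 6.4

We prove the following claim by downward induction on $|A|$.

*If $|A|\ge3$ and $A$ is connected by tied covers within $A$, then $N_n(e,K,\varrho_n)=o(\sqrt n)$ for every cover $e$ within $A$, every $K$, and every sequence $\varrho_n=o(\sqrt n)$.*

The lemma follows by taking $A=e\cup e'$. Fix $A$ and assume the claim for all larger sets. If a cover $e'$ has exactly one endpoint in $A$, then
$$N_n(e',K_0,\varrho_n)=o(\sqrt n)\qquad\text{whenever }\varrho_n=o(\sqrt n).\tag{A.4}$$
This follows from Lemma 6.3 if $e'$ is untied, and from the claim for $A\cup e'$ if it is tied.

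*Step 1: choosing a scale.* We may assume that $\varrho_n\ge n^{1/3}$. Choose integers $m=m_n\to\infty$ so slowly that $\varrho_nm^{2m}=o(\sqrt n)$. The intervals $(\varrho_nm^{2i},\varrho_nm^{2i+2}]$, for $0\le i<m$, are disjoint. By Lemma 6.3, one of them, written $(\varrho,\varrho m^2]$, satisfies
$$\sum_{k\le n}\mathbf P\big(J^k\ne0,\ \varrho<\rho^{k-1}\le\varrho m^2\big)=O(\sqrt n/m).\tag{A.5}$$
Put $R=\varrho m$, so that $n^{1/3}\le R=o(\sqrt n)$. Define the vector
$$\beta_n=\sum_{k\le n}\mathbf E\big[J^k;\ \rho^{k-1}\le\varrho\big].$$

*Step 2: a harmonic test function.* Choose $c_e\in\{1,2\}$ for each cover within $A$, and define $\ell$ by $\langle\ell,y\rangle=\sum_{rs}c_{rs}(y_s-y_r)$. Let $\Sigma=\mathrm{diag}(\sigma_s^2)$.

The zero-sum vectors supported on $A$ form a space of dimension at least $2$ that contains $\ell$. Choose $\ell'$ in this space with $\langle\ell,\Sigma\ell'\rangle=0$ and $\langle\ell',\Sigma\ell'\rangle=\langle\ell,\Sigma\ell\rangle$. Then
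$$f(y)=R\exp\big(-\langle\ell,y\rangle/R\big)\cos\big(\langle\ell',y\rangle/R\big)$$
satisfies $\mathrm{tr}(\Sigma\nabla^2f)=0$.

Every $Y^k$ lies in the convex cone where the gaps within $A$ are nonnegative. On this cone, $\langle\ell,y\rangle\ge\rho(y):=\max_Ay-\min_Ay$, because $A$ is connected. Hence the derivatives of $f$ of order $j\le3$ are $O(R^{1-j}\exp(-\rho/R))$. Also, $\nabla f=-\ell+O(\rho/R)$.

By Taylor's formula, (6.2) and (6.5), the quantity $\mathbf E[f(Y^k)-f(Y^{k-1})]$ equals $\mathbf E\langle\nabla f(Y^{k-1}),J^k\rangle$ up to an error of order
$$\mathbf E\Big[\exp(-\rho^{k-1}/R)\Big(\|h^k\|+\frac{\delta_{k-1}}R\Big)\Big]+\frac{\mathbf P(J^k\ne0)}R+\frac1{R^2}.$$

We check that these errors sum to $o(\sqrt n)$. The last two terms sum to $O(n^{1/3})$. By Lemma 6.3, $\sum_{k<n}\mathbf E\exp(-\rho^k/R)\le CR\sqrt n$, so (6.7) handles the term containing $\delta$. For the term containing $h$, fix $x\in(0,1)$. The indices $k\le xn$ contribute $O(\sqrt{xn})$. By Cauchy–Schwarz, the remaining indices contribute at most $C_x(R\sqrt n)^{1/2}=o(\sqrt n)$. Now let $x\downarrow0$.

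Since $|f|\le R$, we conclude that $\sum_{k\le n}\mathbf E\langle\nabla f(Y^{k-1}),J^k\rangle=o(\sqrt n)$. The gradient is $-\ell+O(1/m)$ when $\rho\le\varrho$, and it is $O(\exp(-m))$ when $\rho>\varrho m^2$. The intermediate range is negligible by (A.5). Therefore $\langle\ell,\beta_n\rangle=o(\sqrt n)$.

Changing one coefficient $c_{rs}$ gives $\beta_n(s)-\beta_n(r)=o(\sqrt n)$. So all coordinates of $\beta_n$ in $A$ agree up to $o(\sqrt n)$.

*Step 3: no cancellation.* By (A.2) and (A.4), $\beta_n\le o(\sqrt n)$ at a minimal element of $A$, and $\beta_n\ge-o(\sqrt n)$ at a maximal element. Hence $\beta_n(r)=o(\sqrt n)$ for every $r\in A$.

We now induct upward through $A$. Suppose that $N_n(r'r,K_0,\varrho)=o(\sqrt n)$ for all covers below $r$; those entering from outside $A$ are covered by (A.4). By (A.2), the expected upward push on $r$ while $\rho\le\varrho$ is $o(\sqrt n)$. Since $\beta_n(r)=o(\sqrt n)$, so is the expected downward push. By (A.5), this remains true with $\varrho+C$ in place of $\varrho$.

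Then (A.3) gives $N_n(rs,K,\varrho)=o(\sqrt n)$ for each cover $rs$ within $A$. Since $\varrho\ge\varrho_n$, the claim follows. ∎

### Proof of Lemma 6.5

Define random measures on $[0,\infty)$ by $\nu_n(\psi)=n^{-1/2}\sum_{k<n}\psi(g_e^k)$. By Lemma 6.3 they are tight in the vague topology.

Let $\psi$ be Lipschitz and supported in $[0,K-K_0]$. We compare $\mathbf E[\psi(g_e^{k+1})\mid\mathcal F^k]$ with $\mathsf K\psi(g_e^k)$ in three cases.

- If $g_e^k>K$, both vanish.
- Suppose that $g_e^k\le K$ and every adjacent cover has gap greater than $K_0$. By (P), no third state can push $r$ or $s$. By (6.4), the two quantities differ by $O(\delta_k)$.
- The remaining case occurs for $o(\sqrt n)$ indices $k<n$ in expectation, by Lemmas 6.3 and 6.4.

By (6.7), the total expected discrepancy is $o(\sqrt n)$. The martingale part of $\psi(g_e^n)$ has variance $O(\sqrt n)$, because it changes only when $g_e^k\le K$. Since $\psi$ is bounded, it follows that
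$$\nu_n(\mathsf K\psi-\psi)\to0\quad\text{in }L^1.$$

The function $\mathsf K\psi$ is continuous with compact support. Using a countable measure-determining family of functions $\psi$, we see that every subsequential limit of $\nu_n$ is almost surely a locally finite invariant measure for $\mathsf K$. For a recurrent chain with an accessible atom, every $\sigma$-finite invariant measure is a multiple of the occupation measure of an excursion from the atom (Meyn and Tweedie, 1993, Theorem 10.2.1). Here the atom is $\{0\}$, so each limit is a random multiple of $\nu$.

The functions $a$ and $b$ are continuous with compact support, and $\nu(b-\theta_ea)=0$. Hence $\nu_n(b-\theta_ea)\to0$ in probability.

Finally, by (6.4), the increment of $D_e-\theta_eU_e$ in iteration $k+1$ has conditional mean
$$(b-\theta_ea)(g_e^k)+O(\delta_k)\,\mathbf 1_{\{g_e^k\le K_0\}}.$$
The error terms sum to $o(\sqrt n)$ in expectation, and the martingale part again has variance $O(\sqrt n)$. The lemma follows. ∎
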